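# The Price of Linearization in Gaussian Motion Planning: Polylogarithmic in the Horizon with Friction, Square-Root Without

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robot that plans with a linearized model risks a loss of reward. Hoerger, Kurniawati and Elfes bounded this loss by $O(\Psi H)$, where $\Psi$ is their non-linearity measure SNM, $H$ is the effective horizon, and returns lie in $[0,1]$. We study how far the bound can be improved when the noise is additive Gaussian, the controls are bounded, and the linearization is one controllable time-invariant model with an invertible state matrix. The robot senses its full state with noise and starts at rest with the steady-state Kalman covariance. If the unactuated linear model always comes to rest, the loss is $O(\Psi\log^{2n+7}(H/\Psi))$ in dimension $n$, uniformly over all static terminal obstacles, goals and rewards. For velocity control with exact sensing, the bound improves to $O(\Psi\log 2H)$, and a corridor example shows that this is optimal. For a frictionless acceleration-controlled robot, a runway example shows that the worst-case loss has order $\min\{1,\Psi\sqrt H\}$. Both lower bounds apply to every policy computed from the linear model alone.

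## I. Introduction

A robot with imperfect actuators and sensors must weigh progress towards its goal against the risk of collision. The Partially Observable Markov Decision Process (POMDP) expresses this trade-off, but solving it with non-linear dynamics is expensive. Many planners therefore use a linear model. This makes a small error at every step, and a motion strategy may run for many steps.

Hoerger, Kurniawati and Elfes [1] quantify the error per step by the Statistical-distance-based Non-linearity Measure (SNM), denoted $\Psi$. With discount factor $\gamma$, horizon $H=1/(1-\gamma)$ and returns scaled to $[0,1]$, they prove that linearization loses at most $4\gamma\Psi H$. They also ask for a tighter bound. For arbitrary pairs of models, value errors of order $\Psi H$ do occur [2]. For additive Gaussian noise, a standard argument gives $O(\Psi\sqrt H)$. Neither bound uses the robot's ability to stop and correct its course. How much does that ability help, given that a collision cannot be undone?

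This paper answers the question for the Gaussian models of Section II-A.

| Linear model | Upper bound on the loss | Worst-case lower bound |
|---|---|---|
| Comes to rest, noisy sensing | $O(\Psi\log^{2n+7}(H/\Psi))$ | $\Omega(\min\{1,\Psi\log H\})$ |
| Velocity control, exact sensing | $O(\Psi\log 2H)$ | $\Omega(\min\{1,\Psi\log H\})$ |
| Frictionless acceleration control | $O(\Psi\sqrt H)$, known | $\Omega(\min\{1,\Psi\sqrt H\})$ |

The constants depend on the robot but not on its environment. In particular, any fixed amount of viscous friction moves an acceleration-controlled robot with a noisy sensor from the last row to the upper bound in the first.

The main tool is a property of optimal value functions. A bounded martingale can have variation of order $\sqrt H$ over $H$ steps. For a robot that comes to rest, we show that the optimal value has only polylogarithmic expected discounted variation before termination, whichever policy is executed.

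## II. Background and Related Work

### A. Background

The robot has state $s_t\in\mathbb R^n$ and action $a_t\in\mathcal A$. The true model is
$$s_{t+1}=f(s_t,a_t)+v_t,\qquad o_t=h(s_t)+w_t,$$
with Borel $f,h$ and independent errors $v_t\sim N(0,\Sigma_v)$, $w_t\sim N(0,\Sigma_w)$. The linear model has the same errors, with $f(s,a)=As+Ba$ and $h(s)=s$. We assume the following throughout.

- $\mathcal A$ is compact, and $0$ is interior to its convex hull. Finite action sets are allowed.
- $A$ is invertible, and $(A,B)$ and $(A,\Sigma_v^{1/2})$ are controllable. The noise may enter through the controls only.
- Sensing is *noisy*, meaning $\Sigma_w\succ0$, unless we specify *exact* sensing, where $o_t=s_t$.
- The initial belief is $N(x_0,\Sigma)$ with $Ax_0=x_0$. Here $\Sigma$ is the steady-state posterior covariance of the Kalman filter, which is zero for exact sensing.

A *task* consists of a Borel set $F$ of terminal states (obstacles and goals) and a Borel reward $R(s,a)\in[0,1]$. The reward is continuous in $a$, and independent of $a$ on $F$. Put $\beta=1-\gamma=1/H$ and $\tau=\min\{t\ge0:s_t\in F\}$. The normalized return is
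$$G=\beta\sum_{t\ge0}\gamma^tR(s_{t\wedge\tau},a_t).$$
This is a POMDP in which $F$ is absorbing. In proofs we let the trajectory continue after $\tau$, taking $f,h$ to be linear on $F$. This does not change $G$.

As in [1], a policy $\pi$ is a conditional plan that maps past observations to actions. Its expected return in the true model is $J(\pi)$. For any optimal policy $\widehat\pi$ of the linear model, the *loss* is
$$\mathcal L=\sup_\pi J(\pi)-J(\widehat\pi).$$

SNM is the sum of the largest total variation distances between the two transition kernels and between the two observation kernels. Only states outside $F$ matter here. If $\Psi\le1/2$, the formula for the distance between Gaussians with equal covariance gives
$$f(s,a)-As-Ba=\Sigma_v^{1/2}d,\quad h(s)-s=\Sigma_w^{1/2}d',\quad |d|,|d'|\le\varepsilon:=3\Psi. \tag{1}$$

The symbols $C$ and $\lesssim$ hide constants depending only on $A,B,\Sigma_v,\Sigma_w,\mathcal A$. We write $\varphi_b$ for the density of $N(0,bI)$.

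### B. Related Work on the Accumulation of Model Errors

The bound in [1] is a POMDP form of the simulation lemma [3], whose sharp MDP form is due to Lobel and Parr [2]. Demirci, Kara and Yüksel [4] give total variation and Wasserstein robustness bounds for POMDPs. Their performance guarantees use regularity and contraction assumptions, which our tasks need not satisfy.

The closest bound for Gaussian noise is the self-bounding simulation lemma of Kakade et al. [5], which has a factor $\sqrt H$. In our setting this rate follows directly from (1). Each step contributes at most $\varepsilon^2$ to the relative entropy of the trajectory laws. By Pinsker's inequality their distance at time $t$ is at most $\varepsilon\sqrt{t/2}$, so
$$\mathcal L\le2\beta\sum_t\gamma^t\varepsilon\sqrt{t/2}\le5\Psi\sqrt H. \tag{2}$$

The idea that recoverable mistakes do not compound appears in Ross, Gordon and Bagnell [6]. Their condition requires each single mistake to be cheap, which fails next to a terminal obstacle. Horizon-free bounds are also known for multiplicative perturbations of finite models [7], [8], but they grow with the number of states.

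Our proofs use standard Kalman filtering and smoothing [9]. They also use the Gaussian $L^1$ Poincaré inequality [10]: for a fixed Gaussian vector $\xi$ and Lipschitz $u$,
$$\mathbb E|u(\xi)-\mathbb Eu(\xi)|\lesssim\mathbb E|\nabla u(\xi)|. \tag{3}$$
Treating the value gradient as a martingale is the adjoint idea of stochastic control [11], and $x\log x$ potentials are classical in martingale inequalities. We show that control authority forces this martingale to fluctuate in proportion to its size.

## III. An SNM Bound for Robots That Come to Rest

**Definition 1.** The linear model is *settling* if $A^t$ converges as $t\to\infty$.

Velocity control, where $A=I$, is settling. So is the second-order robot
$$p_{t+1}=p_t+\dot p_t,\qquad \dot p_{t+1}=\alpha\dot p_t+a_t+v_t, \tag{4}$$
whenever $0<\alpha<1$. The frictionless case $\alpha=1$ is not.

**Theorem 2.** *For a settling model with noisy sensing, every task, every $\gamma\in(0,1)$ and $0<\Psi\le1/2$,*
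$$\mathcal L\lesssim\Psi\log^{2n+7}(H/\Psi).$$

Choose coordinates in which $A=\operatorname{diag}(I,A_s)$ with $\|A_s\|<1$, and write $x^s$ for the second component of $x$.

We will compare probability laws in the following sense. Given a small $\eta$ and an integer $T$, write $\mu\approx\nu$ if
$$|\mu u-\nu u|\lesssim\eta\,\nu|u|+T^{-3}\qquad\text{for all }|u|\le1.$$
Up to constants, this relation is symmetric and can be chained a bounded number of times. It is preserved when the same Markov kernel is applied to both laws.

### A. The Variation of the Value Function

Consider a process adapted to a filtration $(\mathcal F_t)$, with
$$x_{t+1}=y_t+\xi_t,\qquad y_t=Ax_t+Ba_t,\qquad a_t\in\mathcal A.$$
Let $\xi\sim N(0,\Xi)$ be independent of the process, with $\Xi\succ0$ fixed, and put $\mathcal Su(y)=\mathbb Eu(y+\xi)$. Suppose that Borel functions $0\le V\le1$ and $0\le e\le C$ satisfy
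$$V(x)\ge\mathcal S(V-e)(Ax+Ba)\qquad\text{for all }x\text{ and }a\in\mathcal A. \tag{5}$$
In our applications $V$ is an optimal value, and $e$ accounts for discounting and termination.

Fix $T\ge3$ and $L=\log T$. Let $\omega_t\in[0,1]$ be adapted weights with $\mathbb E\sum_{t<T}|\omega_{t+1}-\omega_t|\lesssim1$. For a process $Z_t$ and a function $u$, define
$$\|Z_t\|=\sum_{t<T}\mathbb E\,\omega_t|Z_t|,\qquad [u]=\big\|\mathcal S|u|(y_t)\big\|.$$
Call time $t$ *calm* if $|y_t^s|\le k$, where $k$ is a fixed constant.

**Lemma 3.**

*(a) Let the model be settling and let $\ell\lesssim L$. Suppose that the following hold for each $t<T$.*

- *The laws of $(\mathcal F_t,\xi_t)$ and $(\mathcal F_t,\xi)$ are related by $\approx$, with $\eta L^{2n+5}$ sufficiently small.*
- *One of the times $t,\dots,t+\ell$ is calm, except with probability $O(T^{-3})$.*

*Then*
$$\|V(x_{t+1})-V(x_t)\|\lesssim L^{2n+5}(1+[e]).$$

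*(b) Suppose instead that $A=B=\Xi=I$, that $\mathcal A$ contains a ball about $0$, and that $\xi_t\sim N(0,I)$ is independent of $\mathcal F_t$. Then, for $0\le u\le C$,*
$$[\nabla(\varphi_{1/4}*V)]\lesssim L(1+[e]),\qquad[\varphi_{1/2}*u]\lesssim1+[u].$$

The proof is in Appendix A.

### B. Accounting for Partial Observability

Beliefs conditioned on survival are not Gaussian, and the true model does not obey the Kalman filter. We handle both difficulties in blocks of logarithmic length.

Put $\ell=\lceil C_0\log(H/\Psi)\rceil$ for a large constant $C_0$. Let $T$ be the first multiple of $\ell$ above $(H/\Psi)^2$, and set $\eta=\Psi L$. Since $\mathcal L\le1$, we may assume that $\Psi L^{2n+7}$ is sufficiently small. The index $j$ will range over multiples of $\ell$.

Fix a policy, and let $\mathcal F_t$ be the observed history. Run the Kalman filter of the linear model, ignoring $F$:
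$$x_{t+1}=y_t+\xi_t,\qquad\xi_t=K(o_{t+1}-y_t),\qquad z_t=s_t-x_t.$$
Here $M=A\Sigma A^\top+\Sigma_v$ and $K=M(M+\Sigma_w)^{-1}$. Our assumptions give $M,\Sigma\succ0$ and make $(I-K)A$ stable [9].

In the linear model, the $\xi_t$ are independent $N(0,\Xi)$ with $\Xi=M-\Sigma\succ0$, and $z_t\sim N(0,\Sigma)$ is independent of $\mathcal F_t$. Given the history and the current error, earlier errors are generated by
$$z_t=\Gamma(z_{t+1}+\xi_t)+\zeta_t,\qquad\Gamma=\Sigma A^\top M^{-1}, \tag{6}$$
with independent $\zeta_t\sim N(0,\Sigma-\Gamma M\Gamma^\top)$.

We define two families of trajectory laws.

- For $\mu_j$, run the true model forever. Then overwrite the states before time $j$ using (6), started from the true $z_j$. Thus $\mu_0$ is the true law.
- For $\nu_j$, draw $\mathcal F_j$ from the true model. Draw everything else from the linear model conditioned on $\mathcal F_j$.

Let $q_j=\nu_j(j-\ell<\tau\le j+\ell)$.

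**Lemma 4.**

1. *Under all these laws, $\mathbb E|z_t|\lesssim1$. For $j\ge\ell$ and fixed $\mathcal F_j$, changing $z_j$ by $u$ in (6) changes the law of $(s_0,\dots,s_{j-\ell})$ by $O(T^{-3}|u|)$ in total variation.*
2. *We have $\mu_j\approx\nu_j$ on trajectories up to time $j+2\ell$. On entire trajectories, $\nu_j\approx\nu_{j+\ell}$ and $\mu_j\approx\mu_{j+\ell}$.*
3. *$\sum_{j\le T}q_j\lesssim1$.*
4. *Under the true law, $(x_t)$ satisfies both hypotheses of Lemma 3(a).*

The proof is in Appendix B.

### C. Proof of Theorem 2

Unmarked expectations refer to the true law, and hats refer to the linear model. Let $b_j$ be the sum of $\beta\gamma^t$ over $t\ge0$ in the window $(j-\ell,j+\ell]$. Then $\sum_jb_j\le2$.

*Step 1: replacing the hidden trajectory.* Let $G'$ be the return obtained by omitting all rewards and termination tests in this window. Then
$$|G-G'|\le\mathbf 1\{j-\ell<\tau\le j+\ell\}+b_j.$$
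The laws $\mu_j$ and $\mu_{j+\ell}$ share the actions and the states after the window. By Lemma 4(1), their expectations of $G'$ differ by $O(T^{-3})$. Applying Lemma 4(2) to $G-G'$ gives
$$|\mu_jG-\mu_{j+\ell}G|\lesssim\eta(q_j+b_j)+T^{-3}.$$
Sum over $j<T$. Since $\mu_T\approx\nu_T$ up to time $T$ and $\gamma^T\le\Psi$, we get $|J(\pi)-\nu_TG|\lesssim\eta$.

Let $U_t$ be the supremum of $\widehat{\mathbb E}[G\mid\mathcal F_t]$ over continuation policies. Then $U_0$ is the optimal linear value, and
$$|J(\pi)-\mathbb EU_T|\lesssim\eta. \tag{7}$$

*Step 2: reducing to a variation bound.* In the linear model, $U_t$ is a supermartingale under every policy and a martingale under $\widehat\pi$. The true and linear laws are equivalent on finite horizons. Hence $\nu_j(U_{j+\ell}-U_j)\le0$, with equality for $\widehat\pi$. Lemma 4(2) and (7) give
$$J(\pi)-U_0\lesssim\eta\Big(1+\sum_{j<T}\mathbb E|U_{j+\ell}-U_j|\Big). \tag{8}$$
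For $\widehat\pi$, the same bound holds for $|J(\widehat\pi)-U_0|$.

*Step 3: replacing beliefs by Kalman means.* Let $G^{(i)}$ be the return of the trajectory restarted at time $i$, with $s_i$ exempt from termination. Let $V(x)$ be the optimal linear value of $G^{(0)}$ from the belief $N(x,\Sigma)$. Since $G^{(0)}\ge\gamma G^{(1)}-\mathbf 1_F(s_1)$, inequality (5) holds with
$$e(x)=\beta+N(x,\Sigma)(F).$$

Fix $j\ge\ell$ and $i\in\{j,j+\ell\}$. Let $G^\circ$ equal $G$ if $\tau\le j-\ell$, and equal the normalized reward collected through time $j-\ell$ otherwise. Then
$$\big|G-G^\circ-\mathbf 1\{\tau>j-\ell\}\gamma^iG^{(i)}\big|\le\mathbf 1\{j-\ell<\tau\le i\}+b_j.$$

In the linear model, the future is independent of the earlier states given $(\mathcal F_i,z_i)$. By Lemma 4(1), the conditional law of $(s_0,\dots,s_{j-\ell})$ given $(\mathcal F_i,z_i)$ is within mean distance $O(T^{-3})$ of its law given $\mathcal F_j$. These errors do not depend on the continuation policy. With $p_j=\widehat{\mathbb P}(\tau>j-\ell\mid\mathcal F_j)$, we obtain
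$$\mathbb E\big|U_i-\widehat{\mathbb E}[G^\circ\mid\mathcal F_j]-p_j\gamma^iV(x_i)\big|\lesssim q_j+b_j+T^{-3}.$$
Subtracting the two cases and using $\gamma^j-\gamma^{j+\ell}\le b_j$ gives
$$\mathbb E|U_{j+\ell}-U_j|\lesssim\mathbb E\,\gamma^jp_j|V(x_{j+\ell})-V(x_j)|+q_j+b_j+T^{-3}. \tag{9}$$

*Step 4: applying Lemma 3.* Set $\omega_t=0$ for $t<\ell$. For $j\ge\ell$, set $\omega_t=\gamma^jp_j$ on $j\le t<j+\ell$. Lemma 4(1) gives $\mathbb E(p_{j+\ell}-p_j)_+\lesssim T^{-3}$, so the weights have bounded expected variation. Also $\beta\sum_t\omega_t\le1$.

For $j\le t<j+\ell$, parts (2) and (1) of Lemma 4 give, in turn,
$$\mathbb E\big[p_j\widehat{\mathbb P}(s_{t+1}\in F\mid\mathcal F_t)\big]\lesssim\nu_j\big(p_j\mathbf 1_F(s_{t+1})\big)+T^{-3}\lesssim\nu_j(\tau>j-\ell,\ s_{t+1}\in F)+T^{-3}.$$
The last probability is at most $q_j$. Thus $[e]\lesssim\ell\lesssim L$.

By (9) and Lemma 3(a), the sum in (8) is $O(L^{2n+6})$. Hence every policy has $J(\pi)\le U_0+C\Psi L^{2n+7}$, while $J(\widehat\pi)\ge U_0-C\Psi L^{2n+7}$. $\square$

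## IV. A Sharp Bound for Velocity Control

With exact sensing, the blocks are unnecessary and a single logarithm remains.

**Theorem 5.** *Let $A=B=\Sigma_v=I$, let $\mathcal A$ contain a ball about $0$, and let sensing be exact. Then, for every task and every $\gamma\in(0,1)$,*
$$\mathcal L\lesssim\Psi\log(2H).$$
*The constant depends only on $n$ and on the radii of balls about $0$ contained in and containing $\mathcal A$.*

*Proof.* Take $T=\lceil H^2\rceil+2$. We may assume that $\varepsilon L$ is small and that $s_0\notin F$. Define $V$ as in Step 3 above, and let $\widetilde V$ equal $V$ outside $F$ and $R$ on $F$. The Bellman equation is
$$V(x)=\max_a\{\beta R(x,a)+\gamma\mathcal S\widetilde V(x+a)\}.$$

Put $u=|\nabla(\varphi_{1/4}*V)|$ and $\chi=\varphi_{1/2}*\mathbf 1_F$. For $|d|\le1$ we have $\varphi_{3/4}(\cdot+d)\lesssim\varphi_1$ and $(\varphi_1+|\nabla\varphi_1|)(\cdot+d)\lesssim\varphi_{3/2}$. Consequently, for $|d|\le\varepsilon$,
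$$|\mathcal SV(y)-\mathcal SV(y-d)|\lesssim\varepsilon\mathcal Su(y),\qquad\mathcal S\mathbf 1_F(y-d)\lesssim\mathcal S\chi(y), \tag{10}$$
$$|\mathcal S\widetilde V(y)-\mathcal S\widetilde V(y-d)|\lesssim\varepsilon\mathcal S(u+\chi)(y). \tag{11}$$

By (1), the true robot is a linear robot whose actions lie in the closed $\varepsilon$-neighborhood of $\mathcal A$. By (10), inequality (5) holds on this larger action set with $e=\beta+C\chi+C\varepsilon u$.

For any policy, take $x_t=s_t$ and $\omega_t=\gamma^t\mathbf 1\{\tau>t\}$. Then $[\beta]\le1$ and $[\mathbf 1_F]\le1$. Lemma 3(b) gives $[\chi]\lesssim1$ and $[u]\lesssim L(1+\varepsilon[u])$. Hence $[u]\lesssim L$.

Finally, telescoping along the true trajectory gives
$$J(\pi)-V(s_0)=\sum_{t\ge0}\mathbb E\,\omega_t\big(\beta R(s_t,a_t)+\gamma\mathcal S\widetilde V(f(s_t,a_t))-V(s_t)\big).$$
By (11), replacing $f(s_t,a_t)$ with $s_t+a_t$ changes this sum by at most $C\varepsilon([u]+[\chi]+H\gamma^T)\lesssim\varepsilon L$. After the replacement every term is nonpositive, and for $\widehat\pi$ every term is zero. $\square$

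## V. Examples and Lower Bounds

We consider two robots with $\mathcal A=[-c,c]$, control noise $v_t\sim N(0,1)$ and $x_0=0$.

- The velocity-controlled robot is $s_{t+1}=s_t+a_t+v_t$. For it, put $\lambda=\log H$.
- The frictionless robot is (4) with $\alpha=1$. For it, put $\lambda=\sqrt H$.

**Theorem 6.** *Fix either robot and a sensor, exact or noisy. There are $\kappa>0$ and $H_0$ such that the following holds. For all $H\ge H_0$ and $0<\psi\le1/2$, there are $c\in[2,3]$ and a task such that, for every policy $\pi$, some smooth true model with $\Psi\le\psi$ has*
$$\sup_{\pi'}J(\pi')-J(\pi)\ge\kappa\min\{1,\psi\lambda\}.$$

Thus the orders in Theorem 5 and in (2) are optimal. Theorem 2 cannot be made independent of $H$, and its settling assumption cannot be dropped. The proof occupies the rest of this section.

### A. From Control Authority to Loss

For a task whose rewards depend only on the state, let $J_c$ be the optimal linear value with control bound $c$. It suffices to find such a task, and a constant $K_1$, with
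$$J_{2+K_1/\lambda}-J_2\ge1/5. \tag{12}$$
Indeed, divide $[2,2+K_1/\lambda]$ into $\lceil K_1/(\lambda\psi)\rceil$ equal intervals. One of them, $[c,c+\delta]$, has $\delta\le\psi$ and $J_{c+\delta}-J_c\gtrsim\min\{1,\psi\lambda\}$.

Given $\pi$, choose $a_+\in(c-\delta,c)$ and $a_-\in(-c,-c+\delta)$ that $\pi$ almost surely never plays in the linear model. Only countably many points are excluded. Take a smooth $g$ with $|g(a)-a|\le2\delta$ and $g(a_\pm)=a_\pm\pm2\delta$, equal to the identity outside small neighborhoods of $a_\pm$. Let the true robot apply $g(a)$ when commanded $a$.

Its SNM is at most $2\delta/\sqrt{2\pi}\le\psi$. The range of $g$ contains $[-c-\delta,c+\delta]$, so its optimal value is at least $J_{c+\delta}$. Under $\pi$, the two models agree until an action falls in one of the neighborhoods. As these shrink, $J(\pi)$ tends to the linear value of $\pi$, which is at most $J_c$. This proves the theorem, given (12).

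The distortion $g$ depends on $\pi$ and may be steep. It serves only to hide the extra authority from $\pi$. The plain gain error $g(a)=(1+\delta/c)a$ already changes the optimal value by $J_{c+\delta}-J_c$.

### B. A Corridor

For velocity control, let $F=\{|s|\ge w\}$, with reward $1$ outside $F$ and $0$ on $F$. Then $G=1-\gamma^\tau$. We claim that, for a constant $C_1$ and all $c\in[2,3]$,
$$1-C_1He^{-2cw}\le J_c\le C_1e^{2cw}/H. \tag{13}$$

For the first inequality, choose each action to minimize $|y_t|=|x_t+a_t|$, where $x_t$ is the Kalman mean. Here $\Xi=1$. We show by induction that $\mathbb P(y_t>x)\le e^{-2cx}$ for all real $x$. This is clear for $t=0$ and for $x<0$. For $x\ge0$,
$$\mathbb P(y_{t+1}>x)=\mathbb P(y_t+\xi_t>x+c)\le\mathbb Ee^{-2c(x+c-\xi_t)}=e^{-2cx}.$$
The same holds for $-y_t$. Since $s_{t+1}-y_t$ is an independent Gaussian of fixed variance, $\mathbb P(s_t\in F)\lesssim e^{-2cw}$ for every $t$. Hence $\mathbb E\gamma^\tau\lesssim He^{-2cw}$.

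For the second inequality, put $u(s)=\cosh(2cs)-s^2\ge0$. The function
$$\mathbb Eu(y+v_t)=e^{2c^2}\cosh(2cy)-y^2-1$$
increases with $|y|$. Under any action, the expected increment of $u(s_t)$ is therefore at least $c^2-1$ when $|s_t|\ge c$, and at least $\sinh(2c^2)-1$ otherwise. Both exceed $1$, so
$$\mathbb E(\tau\wedge t)\le\mathbb Eu(s_{\tau\wedge t})\lesssim e^{2cw}.$$
The last step holds because a unit-variance Gaussian with mean at most $w+c$, conditioned to exceed $w$, has an overshoot with uniformly bounded exponential moments. Now $J_c\le\beta\sup_\pi\mathbb E\tau$ proves (13).

Choose $w$ so that $C_1e^{4w}=H/4$. Then $J_2\le1/4$, whereas
$$J_{2+K_1/\log H}\ge1-4C_1^2e^{-2K_1w/\log H}\ge3/4$$
for large $K_1$ and $H$. This gives (12).

### C. A Runway

For the frictionless robot, put $T=\lceil H\rceil$. By Kolmogorov's inequality, there is a constant $K_0$ such that the event
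$$E=\Big\{|p_0|\le K_0\sqrt T,\quad\max_{t\le3T}\Big|\dot p_0+\sum_{i<t}v_i\Big|\le K_0\sqrt T\Big\}$$
has probability at least $0.99$.

The robot collides if it leaves the runway $-T^{3/2}<p<T^2$. Its goal is to reach the speed
$$u^*=2T+(2K_0+6)\sqrt T$$
while on the runway. The reward is $1$ in the goal and $0$ elsewhere.

Let $c=2$, and suppose that $E$ holds and the goal is reached at a time $t\le3T$. Then $t\ge j:=\lfloor T+3\sqrt T\rfloor$. For $1\le i\le j$,
$$\dot p_{t-i}\ge u^*-2i-2K_0\sqrt T\ge2(j-i).$$
Thus $p_t-p_{t-j}\ge j(j-1)$, which exceeds the length of the runway. This contradiction shows that $J_2\le0.01+e^{-3}<0.06$.

Now let $c=2+K_1/\sqrt H$ and apply full thrust. On $E$, the required speed is reached by time $t^*=\lceil(u^*+K_0\sqrt T)/c\rceil$. For $t\le t^*$,
$$-O(T)\le p_t\le\frac{c(t^*)^2}{2}+K_0\sqrt T(t^*+1)=T^2+\Big(4K_0+6-\frac{K_1}{2}\Big)T^{3/2}+O(T).$$
Take $K_1$ large, and then $H$ large. The robot stays on the runway and $t^*\le T$, so $J_c\ge0.99\gamma^T\ge0.3$. This gives (12) and completes the proof of Theorem 6. $\square$

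## VI. Summary and Future Work

The SNM that a robot can tolerate depends strongly on whether it comes to rest. In our Gaussian setting, an inverse polylogarithm of the horizon suffices for a settling robot in every static environment. For velocity control with exact sensing the worst-case threshold has order $1/\log H$, and for frictionless acceleration control it has order $1/\sqrt H$.

Several questions remain. With noisy sensing, we have not determined the best power of the logarithm. Our constants depend on the friction and on the ratio of control to noise, and they can be large. The proofs also use one global linear model and a full-state sensor. They do not cover re-linearization along a trajectory or non-additive noise.

## Appendix

### A. Proof of Lemma 3

We prove both parts together, with the following parameters.

- In (a), put $r=c_1L^{-(n+3)}$, $\eta'=\eta+r^2L$ and $\Theta=L^{n/2}$. The small constant $c_1$ is fixed in Step 6, and the implied constants before that point do not depend on it.
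- In (b), put $r=1/2$, $\eta'=0$ and $\Theta=1$. Here every time is calm.

*Gaussian comparisons.* In (a), let $\xi'$ be a centered Gaussian with covariance $\Xi+O(r^2)$. Let $|d|\le L^{-1/2}$ and $|u(x)|\lesssim1+|x|$. Comparing densities on $|x|\le C\sqrt L$ and bounding the tails gives
$$|\mathbb Eu(\xi')-\mathbb Eu(\xi)|\lesssim r^2L\,\mathbb E|u(\xi)|+T^{-3},\qquad\mathbb E|u(\xi'+d)|\lesssim\mathbb E|u(\xi)|+T^{-3}. \tag{14}$$

In (b), consider the density of $x_{t+2}-y_t=\xi_t+a_{t+1}+\xi_{t+1}$ at a point $x$, given $\mathcal F_t$. Restricting $\xi_t$ to the unit ball about $x/2$ shows that it is at least a constant times $e^{-|x|^2/4-C|x|}\gtrsim\varphi_{3/2}(x)$. For $0\le u\le C$, it follows that
$$\mathcal S(\varphi_{1/2}*u)(y_t)\lesssim\mathbb E[\mathcal Su(y_{t+1})\mid\mathcal F_t].$$
Summing, and using the bounded variation of the weights, proves the second assertion of (b).

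*Telescoping.* Let $0\le u\le C$, and let $k_t\in[0,C]$ be adapted. Summation by parts bounds $\sum_{t<T}\mathbb E\omega_t(u(x_{t+1})-u(x_t))$ by a constant in absolute value. The hypothesis on $\xi_t$ then gives
$$\Big|\sum_{t<T}\mathbb E\omega_t\big(\mathcal Su(y_t)-u(x_t)\big)\Big|\lesssim1+\eta'\big\|\mathcal S|u-k_t|(y_t)\big\|. \tag{15}$$

*Notation.* Put $W=\varphi_{r^2}*V$ and $N=r\nabla W$, so that $|N|\lesssim1$. Define
$$\bar W_t=\mathcal SW(y_t),\quad\bar N_t=\mathcal SN(y_t),\quad n_t=\mathcal S|N|(y_t),\quad m_t=\mathcal S|N-\bar N_t|(y_t),$$
$$\Omega=\big\|\mathcal S|V-\bar W_t|(y_t)\big\|,\qquad\mathcal I=1+[e]+\eta'(\Omega+[N]).$$

*Step 1: the slack in (5) is summable.* With an independent $\delta\sim N(0,2r^2I)$, define
$$\Delta_t(\delta)=V(x_t+\delta)-\mathcal SV(y_t+A\delta),$$
$$D_t=|\Delta_t(0)|+\mathbb E_\delta|\Delta_t(\delta)|,\qquad e_t=\mathcal Se(y_t)+\mathbb E_\delta\mathcal Se(y_t+A\delta).$$
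The Gaussian comparisons give $\|e_t\|\lesssim1+[e]$. By (5), $|\Delta_t(\delta)|\le\Delta_t(\delta)+2\mathcal Se(y_t+A\delta)$. Hence, with $Y=V+\varphi_{2r^2}*V$,
$$D_t\le Y(x_t)-\mathcal SY(y_t)+2e_t+\mathbb E_\delta\big(\mathcal SV(y_t+\delta)-\mathcal SV(y_t+A\delta)\big).$$
The last term vanishes in (b). In (a), bound it by (14) applied to $V-\bar W_t$. Next apply (15) to $Y$ with $k_t=2\bar W_t$, and use (14) on its right-hand side. This yields
$$\|D_t\|\lesssim\mathcal I. \tag{16}$$

*Step 2: the adjoint equation.* For $\delta\sim N(0,r^2I)$, we have $W(x)=\mathbb EV(x+\delta)$ and $N(x)=\mathbb E[(\delta/r)V(x+\delta)]$. Since $(1+|\delta|/r)\varphi_{r^2}(\delta)\lesssim\varphi_{2r^2}(\delta)$, replacing $V(x_t+\delta)$ by $\mathcal SV(y_t+A\delta)$ costs $O(D_t)$. Gaussian integration by parts then gives
$$W(x_t)=\mathbb E_{\xi'}W(y_t+\xi')+O(D_t),\qquad N(x_t)=A^\top\mathbb E_{\xi'}N(y_t+\xi')+O(D_t), \tag{17}$$
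where $\xi'$ is centered Gaussian with covariance $\Xi-r^2(I-AA^\top)$. In (b), $\xi'$ has the law of $\xi$.

Put $\rho_t=|N(x_t)-A^\top\bar N_t|$. By (14), (16) and (17),
$$\|\rho_t\|\lesssim\mathcal I. \tag{18}$$

*Step 3: the gradient must fluctuate.* We claim that at calm times
$$|\bar N_t|\lesssim\Theta\big(m_t+|\bar N_t^s|+e_t+T^{-1}\big). \tag{19}$$
Define
$$g(x)=r\big(W(y_t+x)-\bar W_t\big)-\bar N_t\cdot x.$$
Then $\mathbb E_\xi g(\xi)=0$, and (3) gives $\mathbb E_\xi|g(\xi)|\lesssim m_t$.

Suppose that $Ax+Ba=y_t+d$, where $|d|\le L^{-1/2}$ in (a) and $d=0$ in (b). Average (5) over $x+\delta$ with $\delta\sim N(0,r^2I)$. Using (14) in (a), we obtain
$$rW(x)\ge r\bar W_t+\bar N_t\cdot d-C(m_t+e_t+T^{-3}).$$
Equivalently,
$$g(x-y_t)\ge\bar N_t\cdot\big((A-I)x+Ba\big)-C(m_t+e_t+T^{-3}). \tag{20}$$

At a calm time, both $x-y_t=(A^{-1}-I)y_t+A^{-1}(d-Ba)$ and $x^s$ are bounded. Controllability makes $B^\top$ injective on $\ker(A^\top-I)$. Since $0$ is interior to the convex hull of $\mathcal A$, some action makes the inner product in (20) at least $c_2|\bar N_t|-C|\bar N_t^s|$, for a constant $c_2>0$.

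In (a), fix this action and vary $d$. The points $x-y_t$ fill a set of $\xi$-probability $\gtrsim L^{-n/2}$. In (b), let $\mathcal A$ contain the ball of radius $c_3$, and vary $a$ over the part of that ball where $\bar N_t\cdot a\ge c_3|\bar N_t|/2$. The points $x-y_t=-a$ fill a set of $\xi$-probability $\gtrsim1$. Integrating (20) over the respective set proves (19).

*Step 4: an entropy potential.* Put $\theta=1/T$ and
$$\Phi(z)=(|z|+\theta)\log(1+|z|/\theta)-|z|.$$
Its radial derivative is $\log(1+|z|/\theta)$, and $\nabla^2\Phi(z)\succeq I/(|z|+\theta)$. On bounded sets, $0\le\Phi(z)\lesssim L|z|$ and $|\nabla\Phi|\lesssim L$.

Let $\kappa_t=\theta+|\bar N_t|+m_t$. Taylor's formula, followed by Jensen's inequality for $x\mapsto x^2/(\theta+|\bar N_t|+x)$, gives
$$\mathcal S(\Phi\circ N)(y_t)-\Phi(\bar N_t)\ge m_t^2/(2\kappa_t).$$
Since $\|A_s\|<1$, we have $|\bar N_t|-|A^\top\bar N_t|\gtrsim|\bar N_t^s|^2/\kappa_t$. The radial derivative of $\Phi$ is at least $\log2$ beyond radius $\theta$. Therefore
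$$\Lambda_t:=\mathcal S(\Phi\circ N)(y_t)-\Phi(A^\top\bar N_t)\ge0,\qquad(m_t+|\bar N_t^s|)^2\lesssim\kappa_t(\Lambda_t+\theta).$$

At calm times, (19) now gives $\kappa_t\lesssim\Theta\big(\sqrt{\kappa_t(\Lambda_t+\theta)}+e_t+\theta\big)$. Hence
$$n_t\le\kappa_t\lesssim\Theta^2(\Lambda_t+e_t+\theta).$$
Apply (15) to $(\Phi\circ N)/L$ with $k_t=0$, and use (18). This gives $\|\Lambda_t\|\lesssim L\mathcal I$, and so
$$\|n_t\mathbf 1\{t\text{ calm}\}\|\lesssim\Theta^2L\,\mathcal I. \tag{21}$$
This proves (b). The remaining steps concern (a).

*Step 5: times that are not calm.* Since $\|A\|\le1$, we have $|N(x_{t+1})|\le n_{t+1}+\rho_{t+1}$. For any $\mathcal F_t$-measurable $\chi\in[0,1]$, the hypothesis on $\xi_t$ gives
$$\mathbb E\chi n_t\le(1+C\eta)\,\mathbb E\chi(n_{t+1}+\rho_{t+1})+CT^{-3}.$$
Iterate until the first calm time, for at most $\ell$ steps. Since $\eta\ell\lesssim1$, for $t<T-\ell$ we get
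$$\mathbb E\omega_tn_t\lesssim\sum_{i=0}^{\ell}\mathbb E\omega_t\big(n_{t+i}\mathbf 1\{t+i\text{ calm}\}+\rho_{t+i}\big)+\ell T^{-3}.$$
Sum over $t$. Replacing $\omega_t$ by $\omega_{t+i}$ costs $O(\ell^2)$ in total, and the final $\ell$ times cost $O(\ell)$. By (18) and (21),
$$[N]\lesssim L^{n+2}\mathcal I. \tag{22}$$

*Step 6: returning to $V$.* Put $Z=1+\|D_t\|+[N]/r$. By (3), $\mathcal S|W-\bar W_t|(y_t)\lesssim n_t/r$.

The quantity $\mathcal SV(y_t)$ is an average of $W$ under a Gaussian centered at $y_t$, with covariance $\Xi-r^2I$. For small $c_1$, this covariance and that of $\xi'$ lie between $\Xi/2$ and $\Xi$. The corresponding centered densities are thus bounded by a constant times that of $\xi$. The definition of $D_t$ and (17) give
$$|V(x_t)-\bar W_t|+|W(x_t)-\bar W_t|\lesssim D_t+n_t/r. \tag{23}$$

In particular, $\|(V-W)(x_t)\|\lesssim Z$. Applying (15) to $|V-W|$ with $k_t=0$ gives $[V-W]\lesssim Z$, because $\eta'$ is small. Thus $\Omega\lesssim Z$. By (16) and (22),
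$$Z\lesssim\frac{L^{n+2}}{r}\big(1+[e]+\eta'Z\big),\qquad\frac{L^{n+2}\eta'}{r}=c_1+\frac{\eta L^{2n+5}}{c_1}.$$
Choose $c_1$ small, and then require $\eta L^{2n+5}$ to be small. Since $Z$ is finite, its term on the right can be absorbed, giving $Z\lesssim L^{2n+5}(1+[e])$.

Finally, the hypothesis on $\xi_t$ gives $\|V(x_{t+1})-\bar W_t\|\lesssim1+\Omega$. Together with (23), this proves (a). $\square$

### B. Proof of Lemma 4

Drive the true and linear models with the same initial state and noise. The filter errors obey a linear recursion with the stable matrix $(I-K)A$, and by (1) the true recursion has a bounded additional input. Hence $z_t$ and $\xi_t$ differ pathwise from their linear counterparts by $O(1)$. The same holds if we switch to the linear model at any time.

*Part 1.* The matrix $\Gamma$ is stable, since $\Sigma^{-1}\Gamma\Sigma=((I-K)A)^\top$. The preceding observation and (6) give the moment bound. Unfolding (6) gives
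$$z_{j-\ell}=\Gamma^\ell z_j+\sum_{i=1}^{\ell}\Gamma^i\xi_{j-\ell+i-1}+\zeta, \tag{24}$$
where $\zeta$ is an independent Gaussian whose covariance is nondecreasing in $\ell$.

For $\ell=n$, this covariance is that of $s_0$ given $(s_n,o_1,\dots,o_n)$ in the linear model with zero input. These variables are jointly nondegenerate, by controllability and $\Sigma,\Sigma_w\succ0$. The covariance is therefore bounded below by a fixed positive definite matrix for all $\ell\ge n$.

Choose $C_0$ so that $\ell\ge n$ and $\|\Gamma^\ell\|\le T^{-3}$. Changing $z_j$ by $u$ changes the law in (24) by $O(T^{-3}|u|)$. Generating the earlier errors cannot increase this distance.

*Part 2.* Consider switching from the true model to the linear one for at most $3\ell$ steps. By (1), the log-likelihood ratio under either law is a martingale with sub-Gaussian variance proxy $O(\varepsilon^2\ell)$, plus a term of size $O(\varepsilon^2\ell)$. Its absolute value is $O(\varepsilon L)=O(\eta)$ except with probability $T^{-3}$. The two laws are thus related by $\approx$. This proves the first claim for $j=0$.

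For $j\ge\ell$, switch at time $j-\ell$. Given everything up to that time, the later errors and innovations follow the linear recursion started at $z_{j-\ell}$. Condition also on $\mathcal F_j$. By (24) and Bayes' rule, the law of $z_j$ is the prior $N(0,\Sigma)$ updated by one measurement $\Gamma^\ell z_j+\zeta$. The measured value has bounded first moment, so this law is within mean distance $O(T^{-3})$ of $N(0,\Sigma)$.

Consequently, the true law of $(\mathcal F_j,z_j)$ is related by $\approx$ to the product of the true law of $\mathcal F_j$ and $N(0,\Sigma)$. Apply (6) backwards and the linear model forwards to both laws. The product law becomes $\nu_j$. The other is related by $\approx$ to $\mu_j$ up to time $j+2\ell$, by the likelihood bound. This proves the first claim.

It follows that $\nu_j$ and $\nu_{j+\ell}$ give $\approx$-related laws to $\mathcal F_{j+\ell}$. Their conditional laws given $\mathcal F_{j+\ell}$ coincide, so $\nu_j\approx\nu_{j+\ell}$. Chaining gives $\mu_j\approx\mu_{j+\ell}$ up to time $j+2\ell$. After that time both laws continue with the same true kernel.

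*Part 3.* By part 2,
$$q_j\lesssim\nu_{j+2\ell}(j-\ell<\tau\le j+\ell)+T^{-3}.$$
By part 1, replacing $\nu_{j+2\ell}$ with $\nu_{T+2\ell}$ changes this probability by $O(T^{-3})$. Each value of $\tau$ lies in at most two windows, so the sum over $j\le T$ is bounded.

*Part 4.* Let $j\le t<j+\ell$. Under $\nu_j$, the innovation $\xi_t$ is $N(0,\Xi)$ and independent of $\mathcal F_t$. Part 2, applied to $\mathcal F_{t+1}$ and to $\mathcal F_t$, gives the first hypothesis.

For the second, let $\xi_u^\circ$ be the independent innovations of the coupled linear model. Since $x_0^s=0$ and the actions are bounded,
$$|y_t^s|\lesssim1+\sum_{u<t}\|A_s\|^{t-u}|\xi_u^\circ|.$$
Hence $\sum_{i=0}^\ell|y_{t+i}^s|\lesssim\ell+\sum_u\theta_u|\xi_u^\circ|$, for deterministic $\theta_u\in[0,1]$ with $\sum_u\theta_u\lesssim\ell$. By independence and Jensen's inequality,
$$\mathbb E\exp\Big(\sum_u\theta_u|\xi_u^\circ|\Big)\le e^{C\ell}.$$
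For a large constant $k$, Markov's inequality bounds the probability that none of $t,\dots,t+\ell$ is calm by $e^{-\ell}$. This is at most $T^{-3}$ for large $C_0$. $\square$
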